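\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cC}{{\cal C}}
\newcommand{\cM}{{\cal M}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\Red}{{\rm Red}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Normalized Maximum Likelihood Coding for Gaussian Mixtures with a Growing Number of Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the normalization term of the normalized maximum likelihood (NML) code for a Gaussian mixture whose cluster labels are not observed. The dimension $m$ is fixed, the means lie in a ball, and the covariance eigenvalues lie in a fixed range. The number $K$ of clusters tends to infinity at an arbitrary rate, and so does the logarithm $L$ of the sample size per unit volume. We show that the NML penalty saturates at a critical number of clusters. If the radius of the ball is much larger than $\sqrt L$, we determine the minimax regret and redundancy with their leading constants, for known or unknown covariances. We do the same if the radius is much smaller than $\sqrt L$ and the covariance is known. In the remaining cases we determine the order of magnitude. In particular, for fixed hyper-parameters and unknown covariances, the usual charge of $\frac12\log n$ per parameter is correct to first order if and only if $K=o(\log^m n)$.
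\end{abstract}

\section{Introduction}

\subsection{Motivation and Previous Works}

This paper asks how much the NML code charges for the clusters of a Gaussian mixture model (GMM). Let $x^n=(x_1,\dots,x_n)$ be points of $\RR^m$, and let $\cM$ be a class of densities. The NML code-length is
\[
-\log\sup_{f\in\cM}\prod_{i=1}^n f(x_i)+\log\cC(\cM,n),\qquad
\cC(\cM,n)=\int\sup_{f\in\cM}\prod_{i=1}^n f(x_i)\,dx^n .
\]
The term $\log\cC$ is the minimax regret \cite{Sht}. For mixtures of $K$ Gaussians, it is the penalty that the minimum description length principle attaches to $K$ clusters. It is at least the minimax redundancy $\Red(\cM,n)=\inf_Q\sup_{f\in\cM}D(f^{\otimes n}\|Q)$.

For a fixed regular model, Rissanen \cite{R96} showed that the leading term is $\frac12\log n$ per parameter. Takeuchi and Barron \cite{TB} treat general smooth families. For mixtures the integral is regarded as intractable, and the usual remedy is to encode the cluster labels together with the data \cite{KM,DNML}. Hirai and Yamanishi \cite{HY} did this for GMMs. They bounded the means and the eigenvalues by hyper-parameters, and evaluated their formula in time $O(n^2K)$; see also the correction \cite{HY2}. Like BIC, such penalties have a leading term linear in $K$. They leave open whether the mixture itself is that complex when many clusters overlap.

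At the other extreme is the class of all Gaussian location mixtures. Its entropy and estimation risk are studied in \cite{GV,SG,KG,WL}, and Jia, Polyanskiy and Wu \cite{JPW} characterize its minimax rates by Hellinger entropy. Polyanskiy and Wu \cite{PW} showed that in one dimension its maximum likelihood estimate has $O(\log n)$ components for subgaussian data. To our knowledge, the earlier work gives neither the leading constant of the regret nor the passage from fixed $K$ to $K=\infty$.

\subsection{Significance of This Paper}

Throughout, the dimension and the eigenvalue range are fixed, while $K$ and the logarithm $L$ of the sample size per unit volume tend to infinity.

1) {\em Sharp formulas for the NML penalty of the unlabelled GMM.}
Let $p$ be the number of parameters per cluster. If the radius of the domain is much larger than $\sqrt L$, we find an explicit $K_*$ such that, for $K=\tau K_*$ with fixed $0<\tau\le1$,
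\[
\log\cC\sim\Red\sim\frac{pKL}{2}\Big(1-\frac{m}{m+2}\,\tau^{2/m}\Big).
\]
Clusters beyond $K_*$ cost nothing to first order. Theorem~\ref{t:wide} covers every growth rate of $K$, including $K=\infty$. Theorem~\ref{t:narrow} gives the corresponding formula for radii much smaller than $\sqrt L$ and known covariance.

2) {\em The range of validity of linear penalties.}
For domains of volume $n^{o(1)}$, we determine exactly which growth rates of $K$ make $\frac12pK\log n$ correct to first order (Corollary~\ref{c:bic}).

3) {\em A spectral inequality for Gaussian smoothing.}
The information metric depends on the density, so a mixture with deep valleys might have more distinguishable perturbations than a flat one. Theorem~\ref{t:spec} bounds the relevant singular values in terms of a convex set containing the mixing measure, whatever the measure is. This is what makes the upper bounds sharp.

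\section{NML Code-Length for Gaussian Mixtures}

In this section we define the model and state the results.

\subsection{The Model}

Let $\cM_K$ be the class of mixtures $\sum_{k\le K}w_kN(\mu_k,\Sigma_k)$ with $|\mu_k|^2\le R$ and $\lambda_1I\preceq\Sigma_k\preceq\lambda_2I$, and let $\cM_\infty=\bigcup_K\cM_K$. In \cite{HY} such bounds are placed on the estimates. We place them on the parameters, because the unrestricted mixture likelihood is unbounded. Write $\cC(K,n)$ and $\Red(K,n)$ for the quantities of $\cM_K$.

Both are invariant under scaling. We therefore assume
\[
|\mu_k|\le r=\sqrt{R/\lambda_1},\qquad I\preceq\Sigma_k\preceq\Lambda I,\qquad\Lambda=\lambda_2/\lambda_1 .
\]
Let $v_m$ be the volume of the unit ball, and put
\[
V=v_mr^m,\qquad L=\log\frac nV,\qquad
p=\begin{cases}(m+1)(m+2)/2&(\Lambda>1),\\ m+1&(\Lambda=1).\end{cases}
\]

{\bf Standing assumptions.} The numbers $m$ and $\Lambda$ are fixed. Limits are taken along any sequence of triples $(n,r,K)$ with $r\ge1$, $L\to\infty$ and $K\to\infty$, where $K=\infty$ is allowed. Positive constants $c,C$ may change from line to line.

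\subsection{The Normalization Term}

\begin{theorem}\label{t:wide}
Suppose that $r/\sqrt L\to\infty$. Put
\[
K_*=\frac{v_mV}{p}\Big(\frac{\sqrt L}{2\pi}\Big)^m,\qquad\bar K=\min(K,K_*).
\]
Then $\log\cC(K,n)$ and $\Red(K,n)$ are both asymptotically equivalent to
\[
\frac{p\bar KL}{2}\Big\{1-\frac m{m+2}\Big(\frac{\bar K}{K_*}\Big)^{2/m}\Big\}
+\Big(1+\frac p2\Big)\bar K\log_+\frac V{\bar K}.
\]
\end{theorem}

The first term has a simple reading. The domain carries $V\,d\omega/(2\pi)^m$ Fourier modes near frequency $\omega$, and each costs $\frac12(L-|\omega|^2)_+$. The mixture is as complex as the $pK$ most expensive modes. The second term matters only when the clusters are sparse.

\begin{theorem}\label{t:narrow}
Suppose that $r/\sqrt L\to0$ and $\Lambda=1$. Put
\[
q=\frac{L}{\log(L/r^2)},\qquad K_*=\frac{q^m}{(m+1)!},\qquad\bar K=\min(K,K_*).
\]
Then $\log\cC(K,n)$ and $\Red(K,n)$ are both asymptotically equivalent to
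\[
\frac{p\bar KL}{2}\Big\{1-\frac m{m+1}\Big(\frac{\bar K}{K_*}\Big)^{1/m}\Big\}.
\]
\end{theorem}

\begin{theorem}\label{t:rest}
Suppose that $r=O(\sqrt L)$, and that either $\Lambda>1$ or $r\asymp\sqrt L$. Put $K_*=L^m$. Then $\log\cC(K,n)$ and $\Red(K,n)$ are of order $L\min(K,K_*)$. Both are equivalent to $pKL/2$ if $K=o(K_*)$. If $K/K_*$ is bounded away from zero, both are eventually at most $(1-c)pKL/2$ for some $c>0$.
\end{theorem}

Every sequence has a subsequence to which one of the three theorems applies. The following consequence is immediate.

\begin{corollary}\label{c:bic}
In each of the three cases, if $V=n^{o(1)}$, then $\log\cC(K,n)\sim\frac12pK\log n$ holds if and only if $K=o(K_*)$.
\end{corollary}

\subsection{Examples}

Under the assumptions of Theorem~\ref{t:wide},
\[
\log\cC(\infty,n)\sim\frac{v_m^2}{(m+2)(2\pi)^m}\Big(\frac R{\lambda_1}\Big)^{m/2}L^{1+m/2}.
\]
Thus the saturated penalty depends polynomially on $R/\lambda_1$, and to first order it does not depend on $\Lambda$. For a fixed ball with $r\ge1$ and known covariance,
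\[
\log\cC(\infty,n)\sim\frac{(\log n)^{m+1}}{2(m+1)!\,(\log\log n)^m}.
\]
For the same ball and unknown covariances, the order rises to $(\log n)^{m+1}$.

\section{Upper Bounds on the Regret}

In this section $\varphi_t$ denotes the density of $N(0,tI)$.

\subsection{Encoding the Labels}

We first record what the method of \cite{KM,HY} gives.

\begin{lemma}\label{l:label}
{\rm(a)} $\cC(\cM,n)$ is nondecreasing and submultiplicative in $n$.

{\rm(b)} Let $k\le n$. If every member of $\cM$ is a mixture of densities $f_l\in{\cal F}_l$, $l\le k$, then
\[
\log\cC(\cM,n)\le\frac k2\log\frac nk+O(k+\log n)+\max_{h_1+\dots+h_k=n}\sum_l\log\cC({\cal F}_l,h_l).
\]

{\rm(c)} For $K\le n$,
\[
\log\cC(K,n)\le\frac{pK}2\log\frac nK+K\log_+\frac VK+O(K+\log n).
\]
\end{lemma}

\begin{proof}
For (a), integrate out one observation, or split the sample into two parts.

For (b), expand the likelihood over the labels and maximize each term separately:
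\[
\cC(\cM,n)\le\sum_{h_1+\dots+h_k=n}\frac{n!\,e^n}{n^n}\prod_l\frac{h_l^{h_l}e^{-h_l}}{h_l!}\,\cC({\cal F}_l,h_l).
\]
Without the factors $\cC({\cal F}_l,h_l)$, Stirling's formula bounds the sum by
\[
C\sqrt n\,e^k\Big(\sum_{h\ge0}(1+h)^{-1/2}e^{-hk/n}\Big)^k\le C\sqrt n\,(Cn/k)^{k/2}.
\]

For (c), assign the means to unit cubes. Up to order there are at most $\binom{K+CV}{K}$ assignments. After translation, the Gaussians with mean in one cube form a fixed compact subset of a $(p-1)$-dimensional exponential family, with sufficient statistic $T$. For sample size $h\ge1$, cover their natural parameters by $O(h^{(p-1)/2})$ balls of radius $ch^{-1/2}$. Within a ball the likelihood ratio to the center is at most $\exp(ch^{-1/2}|\sum_i(T(x_i)-ET)|)$, which has bounded mean under the center. The normalization term of this subset is therefore at most $C(1+h)^{(p-1)/2}$. Apply (b) and Jensen's inequality.
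\end{proof}

\subsection{Singular Values of Gaussian Smoothing}

The next proof combines three known tools: the volume contraction formula for dissipative flows \cite{CFT}, the Li--Yau inequality \cite{LY}, and Berezin's phase space bound \cite{Ber}.

\begin{theorem}\label{t:spec}
Let $G_0$ be a nonzero finite measure on a compact convex set $\Omega\subset\RR^m$. Let $f_t=G_0*\varphi_t$ and $0<s<1$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of
\[
A:L^2(dx/f_s)\to L^2(dx/f_1),\qquad Ag=g*\varphi_{1-s}.
\]
Put $W_t(x)={\rm dist}(x,\Omega)^2/(4t^2)$, and let $e_t$ be the inverse function of
\[
{\cal N}_t(e)=(2\pi)^{-m}\,{\rm vol}\{(x,\omega):|\omega|^2+W_t(x)\le e\}.
\]
Then, for every $N$,
\[
\sum_{j\le N}\log\sigma_j^2\le mN\log\frac1s-\int_0^N\!\!\int_s^1e_t(y)\,dt\,dy .
\]
\end{theorem}

\begin{proof}
Since $\log f_t(x)=-|x|^2/(2t)+O(1+|x|)$, the operator $A$ is Hilbert--Schmidt. Take linearly independent real $g_1,\dots,g_N\in C_c^\infty$, and put
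\[
g_j(t)=g_j*\varphi_{t-s},\qquad\Gamma_{ij}(t)=\int\frac{g_i(t)g_j(t)}{f_t}.
\]
The supremum of $\det\Gamma(1)/\det\Gamma(s)$ over such choices is $\prod_{j\le N}\sigma_j^2$. Gaussian decay justifies the integrations by parts below.

Let $g$ be a fixed linear combination of the $g_j(t)$, and put $u=g/\sqrt{f_t}$. Both $g$ and $f_t$ solve $\partial_t=\frac12\Delta$, so
\[
-\frac d{dt}\int\frac{g^2}{f_t}=\int f_t\Big|\nabla\frac g{f_t}\Big|^2
=\int|\nabla u|^2+\Big(\frac14|\nabla\log f_t|^2+\frac12\Delta\log f_t\Big)u^2 .
\]
In terms of the posterior of $\mu$ under the prior $G_0$,
\[
\nabla\log f_t=\frac{E[\mu|x]-x}{t},\qquad
\Delta\log f_t=\frac{{\rm tr\,Cov}(\mu|x)}{t^2}-\frac mt .
\]
As $E[\mu|x]\in\Omega$, the coefficient of $u^2$ is at least $W_t-m/(2t)$. Let $u_1,\dots,u_N$ be an $L^2(dx)$-orthonormal basis of the span of the $g_j(t)/\sqrt{f_t}$. Then
\begin{equation}\label{e:trace}
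-\frac d{dt}\log\det\Gamma\ge\sum_j\int\big(|\nabla u_j|^2+W_tu_j^2\big)-\frac{mN}{2t}.
\end{equation}

Now put
\[
\rho(\xi,\omega)=\sum_j\Big|\int u_j(x)e^{-i\omega\cdot x}\sqrt{\varphi_t(x-\xi)}\,dx\Big|^2 .
\]
Bessel's inequality gives $0\le\rho\le1$. With respect to $d\xi\,d\omega/(2\pi)^m$, Plancherel's theorem gives $\int\rho=N$ and
\[
\int\rho\,(|\omega|^2+W_t(\xi))=\sum_j\int\big(|\nabla u_j|^2+(W_t*\varphi_t)u_j^2\big)+\frac{mN}{4t}.
\]
Comparison with the nearest point of $\Omega$ shows that $W_t*\varphi_t\le W_t+m/(4t)$. The left side is smallest when $\rho$ is the indicator of a sublevel set, so it is at least $\int_0^Ne_t(y)\,dy$. Hence \eqref{e:trace} is at least $\int_0^Ne_t(y)\,dy-mN/t$. Integrate over $t$.
\end{proof}

\subsection{Covering a Polynomial Image}

The number of parameters enters through a form of Vitushkin's covering bound; see \cite{YC}.

\begin{lemma}\label{l:cells}
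Let $P:\RR^D\to\RR^M$ be a polynomial map of degree at most $d$, where $D\le M$ and $d\ge1$. Let $s_1\ge\dots\ge s_M\ge0$. The part of $P(\RR^D)$ in $\prod_j[-s_j,s_j]$ is covered by at most $4^M(2d)^D\prod_{j\le D}(2s_j+3)$ unit cubes.
\end{lemma}

\begin{proof}
Put $Z=P(\RR^D)$. Its projection on any $D+1$ coordinates is a null set. After a generic shift of the unit grid, no grid flat of codimension greater than $D$ meets $Z$.

For a closed grid cube meeting $Z$ inside the box, take a face of least dimension that meets $Z$. Let $F$ be the flat it spans. The relative boundary of the face misses $Z$, so a connected component of $Z\cap F$ lies in its relative interior. This component determines the face, which belongs to at most $2^M$ cubes.

There are at most $2^M\prod_{j\le D}(2s_j+3)$ possible flats. By Milnor's bound \cite{Mil}, the real algebraic set $P^{-1}(F)$ has at most $(2d)^D$ components, and hence so does $Z\cap F$.
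\end{proof}

\subsection{Mixtures with Means in a Cube}

For $\gamma\in\{1,2\}$ define
\[
\Psi(D;D_*)=\frac L2\int_0^D\big(1-(y/D_*)^{\gamma/m}\big)_+\,dy .
\]
This is concave in $D$ and homogeneous of degree one in $(D,D_*)$. The first term in Theorem~\ref{t:wide} is $\Psi(pK;pK_*)$ with $\gamma=2$. The formula in Theorem~\ref{t:narrow} is $\Psi(pK;pK_*)$ with $\gamma=1$.

\begin{proposition}\label{p:cube}
Replace the ball of means by a cube of side $S$, and in this proposition let $L=\log n$ and $1\le S\le L$. Then, uniformly in $1\le K\le\infty$,
\[
\log\cC(K,n)\le\Psi(pK;D_*)+o(D_*L)
\]
in each of the following cases.

{\rm(a)} $\gamma=2$ and $D_*=v_m(S+c_1\sqrt L)^m(\sqrt L/2\pi)^m$, where $c_1=c_1(m,\Lambda)$ is large enough.

{\rm(b)} $\Lambda=1$, $S=o(\sqrt L)$, $\gamma=1$ and $D_*=\{L/\log(L/S^2)\}^m/m!$.
\end{proposition}

\begin{proof}
Write each mixture as $f=G*\varphi_1$, where $G=\sum_kw_kN(\mu_k,\Sigma_k-I)$. Let $F$ be the pointwise supremum of all component densities. Enlarge the cube by $C\sqrt L$ on every side to a cube $X$ such that $\int_{X^c}F\le n^{-10}$ and always $G(X^c)\le n^{-10}$. Let $G'$ be the restriction of $G$ to $X$. Put $s=1/L$ in case (a) and $s=S^2/L$ in case (b).

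{\em Step 1: reference measures.}
Cut $X$ in case (a), or the original cube in case (b), into congruent cubes $Q$ of side between $\frac12L^{-1/2}$ and $L^{-1/2}$. There are $O(D_*)$ of them. Round $\max(G(Q),n^{-3})$ up to a power of two, and spread this mass uniformly over the concentric cube $3Q$. The sum is a measure $G_0$, for which there are $\exp O(D_*\log L)$ possibilities.

Fix $G_0$, consider only the mixtures that produce it, and put $f_t=G_0*\varphi_t$. By Jensen's inequality, $\varphi_s(x-\mu)$ is at most $C$ times the average of $\varphi_s(x-\mu')$ over a cube of the size of $Q$ centered at $\mu$. Also, $\varphi_1(x-\mu')\le C\varphi_1(x-\mu)+n^{-3}$ whenever $|\mu-\mu'|=O(L^{-1/2})$. To see this, treat $|x-\mu|\le4\sqrt L$ and its complement separately. It follows that
\begin{equation}\label{e:comp}
G'*\varphi_s\le Cf_s,\qquad f+n^{-2}\asymp f_1+n^{-2}.
\end{equation}
In particular, $G'*\varphi_s$ has bounded norm in $L^2(dx/f_s)$.

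Let $\|\cdot\|$ be the norm of $L^2(dx/f_1)$. On $X$ we have $f_1\ge n^{-C}$. In case (a) we even have $f_1\ge cn^{-3}$ there, while in case (b) $G'=G$. Off $X$ we use $G'*\varphi_1\le\min(Cf_1,F)$. In both cases,
\begin{equation}\label{e:trunc}
\|f1_X-A(G'*\varphi_s)\|\le Cn^{-5}.
\end{equation}

{\em Step 2: singular values.}
Put $M=\lceil9^mD_*\rceil$. Apply Theorem~\ref{t:spec} with $\Omega$ the cube supporting $G_0$, and let $y\le M$.

In case (a), ${\cal N}_t(e)\le v_m(S+C\sqrt L+4\sqrt e)^m(\sqrt e/2\pi)^m$. For large $c_1$ this gives $e_t(y)\ge L(y/D_*)^{2/m}$.

In case (b), $\Omega$ lies in a ball of radius $CS$. Enclosing the sublevel set in an ellipsoid gives ${\cal N}_t(e)\le(\sqrt{te}+CS/\sqrt t)^{2m}/m!$. With $z=(m!\,y)^{1/m}=o(L)$, we obtain $e_t(y)\ge z/t-CS\sqrt z\,t^{-3/2}$. Therefore
\[
\int_s^1e_t(y)\,dt\ge z\log(L/S^2)-C\sqrt{zL}=L(y/D_*)^{1/m}-o(L).
\]

In both cases, uniformly in $G_0$ and $N\le M$,
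\begin{equation}\label{e:sv}
\sum_{j\le N}\log\sigma_j\le-\frac L2\int_0^N(y/D_*)^{\gamma/m}dy+o(D_*L).
\end{equation}
Taking $N=M$ shows that $\sigma_M\le1/n$.

{\em Step 3: a coarse partition.}
Fix $0<\eta<1/2$ and put $\eps=n^{-1/2-\eta}$. Let $y_j(f)$ be the coordinates of $f1_X$ along the left singular vectors of $A$. By \eqref{e:trunc}, $|y_j|\le C\sigma_j+\eps$. The part of $f1_X$ orthogonal to the first $M$ vectors has norm $O(1/n)$. The vectors $(y_j)_{j\le M}$ are covered by $C^M\prod_{j\le M}\max(1,\sigma_j/\eps)$ cubes of side $\eps$.

If $pK\le D_*$ we can do better. Write each weighted component as $w\exp\{-(x-\mu)^\top B(x-\mu)/2\}$, which involves $p$ real variables. On $X$ the exponent is $O(L^2)$. Truncating the exponential series after $\lceil L^3\rceil$ terms leaves an error below $e^{-L^2}$. Since $f_1\ge n^{-C}$ on $X$, each $y_j$ is within $\eps$ of a polynomial of degree $O(L^3)$ in $pK$ variables. By Lemma~\ref{l:cells}, $e^{O(M\log L)}\prod_{j\le pK}\max(1,\sigma_j/\eps)$ cubes of side $3\eps$ suffice.

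In either product the factors exceeding one form an initial segment, to which \eqref{e:sv} applies. Letting $G_0$ vary, we have divided all the mixtures into at most
\begin{equation}\label{e:classes}
\exp\{\Psi(pK;D_*)+\eta ML+o(D_*L)\}
\end{equation}
classes. Two members $f,f'$ of a class share $G_0$ and satisfy $\|(f-f')1_X\|^2\le CM\eps^2$.

{\em Step 4: the regret within a class.}
This is one step of chaining, as in \cite{CBL}. Every $f$ is entire, with $|f(x+iy)|\le e^{|y|^2/2}$. By Cauchy's estimates, on a cube of side $\sqrt L$ it is within $n^{-3}$ of its Taylor polynomial of degree $CL$, whose terms are bounded by $n^{m/2}$. Rounding the coefficients shows that $\cM_K$ has an $n^{-2}$-net ${\cal G}\subset\cM_K$ for the supremum norm on $X$, with
\[
\log|{\cal G}|\le C(1+S/\sqrt L)^mL^{m+1}\le CD_*L(\log L)^m .
\]

For $f\in{\cal G}$ put $f^+=(f+n^{-2})1_X+F1_{X^c}$. Every mixture lies below some $f^+$, and $\int f^+=1+O(1/n)$. Suppose that $g$ and $g_0$ arise in this way from members of the same class. By \eqref{e:comp}, $g\le Cg_0$ and $\int(g-g_0)^2/g_0\le CM\eps^2$. With $a=\sqrt L$, Taylor's formula gives
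\[
\int g^ag_0^{1-a}\le1+O(a/n)+a^2C^aM\eps^2=1+O(a/n).
\]
H\"older's inequality, with the maximum and the sum taken over one class, now gives
\[
\int\max_g\prod_ig(x_i)\,dx^n
\le\Big(\int g_0\Big)^{n(1-1/a)}\Big\{\sum_g\Big(\int g^ag_0^{1-a}\Big)^n\Big\}^{1/a}
\le C|{\cal G}|^{1/a}.
\]
This is $e^{o(D_*L)}$. Multiply by \eqref{e:classes} and let $\eta\downarrow0$.
\end{proof}

\subsection{The Upper Bounds in Theorems \ref{t:wide}--\ref{t:rest}}

By passing to subsequences, we may assume that $K/K_*$ tends to zero or is bounded away from zero. In the first case Lemma~\ref{l:label}(c) suffices, since $\log n\le L+\log K+\log_+(V/K)$. Assume the second case.

In Theorems~\ref{t:narrow} and~\ref{t:rest} we have $L\sim\log n$. Enclose the ball in a cube of side $2r$, and use Proposition~\ref{p:cube}(b) and (a), respectively. In the latter case $D_*\asymp L^m$. Thus $\Psi=O(L^{m+1})$, and $\Psi(pK;D_*)\le(1-c)pKL/2$.

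For Theorem~\ref{t:wide}, choose $S\le L$ with $S/\sqrt L\to\infty$ and $S/r\to0$. Cover the ball by $J\sim V/S^m$ cubes of side $S$, and put $n_0=\lceil Ln/J\rceil$. Then $L\le\log n_0\sim L$. Let $\ell(k,h)$ be the minimax regret for $k$ components with means in one cube and $h$ observations. Lemma~\ref{l:label}(a) gives
\[
\ell(k,h)\le\ell(k,n_0)+(h/n_0)\,\ell(\infty,n_0).
\]

If $K\le K_*$, allocate $K_l\ge1$ components to cube $l$, with $\sum_lK_l=K+J$. There are at most $2^{K+J}$ allocations. If $K>K_*$, take every $K_l=\infty$. Apply Lemma~\ref{l:label}(b) with one label for each cube:
\[
\log\cC(K,n)\le\max_{(K_l)}\sum_l\ell(K_l,n_0)+\frac JL\,\ell(\infty,n_0)+O(K_*+JL+\log n).
\]
In Proposition~\ref{p:cube}(a) at sample size $n_0$ we have $JD_*\sim pK_*$. Also $J=o(K_*)$. By concavity and homogeneity, the right side is at most $\Psi(pK;pK_*)+o(K_*L)$. \qed

\section{Lower Bounds on the Redundancy}

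For every prior on the parameter $\theta$ we have $\log\cC\ge\Red\ge I(\theta;x^n)$. In this section we bound the mutual information by exhibiting estimators, an idea that goes back to \cite{R84}.

\subsection{Interpolation at Multiple Points}

We use the asymptotic theorem of Alexander and Hirschowitz \cite{AH}. Fix a normal complex projective variety, an ample line bundle and a bound on multiplicities. The theorem says that, for all sufficiently high powers of the bundle, restriction of sections to any generic union of multiple points within that bound has maximal rank. For the toric variety of a polytope it reads as follows.

\begin{theorem}[\cite{AH}]\label{t:AH}
Let $\Pi\subset\RR^m$ be a full-dimensional lattice polytope and let $d\ge0$. For all sufficiently large integers $t$, every $k$, and generic $z_1,\dots,z_k\in({\mathbb C}\setminus\{0\})^m$, the map sending an element of ${\rm span}\{z^j:j\in t\Pi\cap\ZZ^m\}$ to its derivatives of order at most $d$ at $z_1,\dots,z_k$ has maximal rank.
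\end{theorem}

We take $d=2$ if $\Lambda>1$ and $d=1$ if $\Lambda=1$, so that there are $p$ derivatives at each point. Interpolation of this kind appears in the study of identifiability from moments \cite{ARS}. We need quantitative versions of it.

\subsection{The Lower Bound in Theorem \ref{t:wide}}

Here $r^2/\log n\to\infty$, because $\log n=L+\log V$. By passing to subsequences, we may assume that $\log_+(V/K)/L$ tends to zero or is bounded away from zero. Steps 1--3 treat the first case, and Step 4 the second. Fix a small $\eta>0$. The constants $c,C$ may depend on $\eta$, but those in $O(\eta)$ do not.

{\em Step 1: a stable periodic configuration.}
Take a rational polytope $\Pi$ in the unit ball, of volume greater than $(1-\eta)v_m$. Fix a large multiple $t$ of its denominator, and put
\[
{\cal E}=t\Pi\cap\ZZ^m,\qquad k=\lfloor|{\cal E}|/p\rfloor,\qquad t'=t+\sqrt m .
\]
Then $pk=(1+O(\eta))v_mt'^m$. The compact torus is Zariski dense. Theorem~\ref{t:AH} therefore gives $a_1,\dots,a_k\in[0,1)^m$ such that the $pk$ vectors $(j^\alpha e^{2\pi ij\cdot a_l})_{j\in{\cal E}}$, $|\alpha|\le d$, are linearly independent.

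For an integer $N$, let ${\cal B}=\{\beta\in N^{-1}\ZZ^m:|\beta|\le t'\}$, and let $\nu$ range over $\{0,\dots,N-1\}^m$. For polynomials $P_{\nu l}$ of degree at most $d$, with coefficient norms $|P_{\nu l}|$, we claim that
\begin{equation}\label{e:riesz}
\sum_{\beta\in{\cal B}}\Big|\sum_{\nu,l}P_{\nu l}(\beta)e^{2\pi i\beta\cdot(\nu+a_l)}\Big|^2\asymp N^m\sum_{\nu,l}|P_{\nu l}|^2 .
\end{equation}
As in the construction of exponential bases \cite{Kol}, write $\beta=j+\xi$ with $j\in\ZZ^m$ and $\xi\in[0,1)^m$. The inner sum is $\sum_l\hat P_{\xi l}(j+\xi)e^{2\pi i(j+\xi)\cdot a_l}$, where $\hat P_{\xi l}=\sum_\nu P_{\nu l}e^{2\pi i\xi\cdot\nu}$. For fixed $\xi$, the index $j$ runs over a bounded set containing ${\cal E}$. Translation of the polynomials by $\xi$ is uniformly invertible. By the independence above, the sum over $j$ is comparable to $\sum_l|\hat P_{\xi l}|^2$. Parseval's identity in $\xi$ proves \eqref{e:riesz}.

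{\em Step 2: a family of mixtures.}
Put $b=(kV/\bar K)^{1/m}$ and $N=\lfloor\eta r/b\rfloor$. Then $b=o(r)$ and $N^m\asymp\bar K$. Fill a fraction $1-O(\eta)$ of the ball with disjoint cubes $Q$ of side $(1+\eta)bN$. Reserve one cube for a fixed component at its center, which takes the remaining weight.

In every other cube, take as origin the corner of the concentric cube of side $bN$. For each $(\nu,l)$ place a component with
\[
w=\frac{1+u}{2\bar K},\qquad\mu=b(\nu+a_l+v),\qquad\Sigma=I+b^2(U+m\delta I).
\]
Here $U$ is symmetric, $(u,v,U)\in[0,\delta]^p$, and $\delta=\delta_0/(1+b^2)$ for a small constant $\delta_0$. If $\Lambda=1$, omit $U$ and take $\Sigma=I$. These mixtures lie in $\cM_K$ and have $(1-O(\eta))\bar K$ free components.

For $\omega=2\pi\beta/b$ with $\beta\in{\cal B}$, define
\[
Y_Q(\omega)=\sum_{\text{components in }Q}w\exp\{i\omega\cdot\mu-\omega^\top(\Sigma-I)\omega/2\}.
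\]
A component contributes $(2\bar K)^{-1}e^{2\pi i\beta\cdot(\nu+a_l)}$ times an entire function of $\beta$. If its parameters change by $\Delta=(\Delta u,\Delta v,\Delta U)$, this function changes by
\[
\Delta u+2\pi i\beta\cdot\Delta v-2\pi^2\beta^\top\Delta U\beta+\sum_\alpha c_\alpha\beta^\alpha .
\]
The last sum is $O(\delta|\Delta|)$ on the polydisc of radius $2t'$, so $|c_\alpha|\le C\delta|\Delta|(2t')^{-|\alpha|}$. Apply the lower bound in \eqref{e:riesz} to the first three terms. For each $\alpha$, apply the upper bound to the constants $c_\alpha$, and use $|\beta^\alpha|\le t'^{|\alpha|}$. For small $\delta_0$, the triangle inequality gives
\begin{equation}\label{e:lip}
\sum_{Q,\omega}|Y_Q(\omega)-Y'_Q(\omega)|^2\ge c\bar K^{-1}|\theta-\theta'|^2 ,
\end{equation}
where $\theta$ collects all the parameters $(u,v,U)$.

{\em Step 3: the information.}
Let $\theta$ be uniform on a grid of mesh $(\bar K/n)^{1/2}$. Since $\log(1/\delta)=o(L)$ and $\log(n/\bar K)\sim L$,
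\[
H(\theta)\ge(1-O(\eta))\,p\bar KL/2 .
\]
Let $Z$ consist of the real and imaginary parts of all $\sqrt n\,Y_Q(\omega)$, rounded to integers. It has $O(\bar K)$ entries. By \eqref{e:lip}, grid points with the same $Z$ are within Euclidean distance $C\sqrt{\bar K}$ of each other, in mesh units. The grid has dimension $O(\bar K)$, so $H(\theta|Z)\le C\bar K$.

An observation leaves the cube of its component with probability at most $Ce^{-cr^2}\le1/n$. Hence $e^{|\omega|^2/2}n^{-1}\sum_{x_i\in Q}e^{i\omega\cdot x_i}$ estimates $Y_Q(\omega)$ with mean square error at most $2e^{|\omega|^2}/n$. An integer that can be estimated with root mean square error $s$ has conditional entropy at most $\log(1+s)+C$. The values at $\pm\omega$ are conjugate, so each such pair contributes two real numbers. Thus
\[
H(Z|x^n)\le\frac12\sum_{Q,\omega}|\omega|^2+C\bar K .
\]

There are at most $\bar K/(kN^m)$ cubes, and $N\to\infty$. A Riemann sum gives
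\[
\sum_{Q,\omega}|\omega|^2\le(1+o(1))\frac{\bar K}kv_mt'^m\frac m{m+2}\Big(\frac{2\pi t'}b\Big)^2
=(1+O(\eta))\frac{m\,p\bar KL}{m+2}\Big(\frac{\bar K}{K_*}\Big)^{2/m}.
\]
Now use $I(\theta;x^n)\ge H(\theta)-H(\theta|Z)-H(Z|x^n)$, and let $\eta\downarrow0$.

{\em Step 4: sparse clusters.}
Suppose that $\log(V/K)\ge cL$. Place $K-1$ cubes of a grid of side $b\asymp(V/K)^{1/m}$ in the ball of radius $r/2$. Then $b\ge(n/K)^c$. Give each cube one component, with $Kw\in[\frac12,1]$, with mean in the central half of the cube and, if $\Lambda>1$, with covariance in a fixed admissible box. Choose the triples $(Kw,\mu,\Sigma)$ independently and uniformly on grids of mesh $(K/n)^{1/2-\eta}$. A fixed component at distance $r$ from the origin takes the remaining weight.

A given cube contains exactly the observations of its own component, except with probability $O((n/K)e^{-cb^2}+ne^{-cr^2})=o(1)$. Rounding the sample proportion, mean and covariance of these observations recovers the triple with probability $1-o(1)$, uniformly. Independence and Fano's inequality give
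\[
I(\theta;x^n)\ge(1-o(1))K\Big\{p\Big(\frac12-\eta\Big)\log\frac nK+\log\frac VK\Big\}.
\]
Since $K=o(K_*)$ and $\log(n/K)=L+\log(V/K)$, letting $\eta\downarrow0$ completes the proof of Theorem~\ref{t:wide}. \qed

\subsection{The Lower Bounds in Theorems \ref{t:narrow} and \ref{t:rest}}

Here $L\sim\log n$. We replace Fourier coefficients by moments, estimated through the Hermite polynomials ${\rm He}_\alpha$ as in \cite{WY}. Stability now comes from integrality.

\begin{lemma}\label{l:int}
Let $\theta$ be uniform on $[0,1]^D$.

{\rm(a)} Let $Y_1,\dots,Y_N$ be polynomials in $\theta$ of degree at most $t+1$, and let $J$ be an $N\times N$ minor of their Jacobian that is not identically zero. If each $Y_j$ has an estimator with root mean square error at most $s_j$, then
\[
I(\theta;x^n)\ge E\log|J|-\sum_j\log s_j-N\log\{\sqrt{2\pi e}\,(t+1)\}.
\]

{\rm(b)} Let $P$ be a polynomial whose degrees in the separate variables have sum $g$. Suppose that setting some variables (possibly none) to zero turns $P$ into $\kappa$ times a nonzero integer polynomial. Then $E\log|P|\ge\log|\kappa|-3g$.
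\end{lemma}

\begin{proof}
(a) Condition on the variables outside the columns of $J$. By B\'ezout's theorem, a value of $Y$ has at most $(t+1)^N$ preimages with $J\ne0$. The differential entropy of $Y$ is therefore at least $E\log|J|-N\log(t+1)$. Given the data as well, it is at most $\sum_j\log(\sqrt{2\pi e}\,s_j)$.

(b) For complex $z$ we have $\int_0^1\log|x-z|\,dx\ge\log\max(1,|z|)-3$. Indeed, the integral is always at least $-1-\log2$, and it is at least $\log(|z|/2)$ if $|z|\ge2$. Factor $P$ as a polynomial in one variable. At a cost of three times its degree, we may then replace it by either its constant or its leading coefficient. Take constant coefficients for the specified variables and leading coefficients for the others. What remains is $\kappa$ times a nonzero integer.
\end{proof}

In both constructions below there are $k\le K-1$ free components, of weights $u_l/k$, and $N(0,I)$ takes the remaining weight. Each column of the Jacobian involves the variables of only one component. Every minor therefore has $g=O(kt)$.

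\subsubsection{Known Covariance}

Let $\Lambda=1$. For large $t\le L$ put $M=\binom{t+m}m$ and $k=\lceil M/p\rceil$. Take the means $rv_l/\sqrt m$, with $(u_l,v_l)\in[0,1]^p$, and define
\[
Y_\alpha=\sum_lu_lv_l^\alpha\qquad(1\le|\alpha|\le t).
\]
Theorem~\ref{t:AH}, for the standard simplex and $d=1$, shows that the rows of the Jacobian are generically independent. By Lemma~\ref{l:int}(b), some maximal minor has $E\log|J|\ge-CMt$.

For $x\sim N(\mu,1)$ we have $E\,{\rm He}_j(x)=\mu^j$ and
\[
E\,{\rm He}_j(x)^2=j!\sum_i\binom ji\frac{\mu^{2i}}{i!}\le j!\,e^{2|\mu|\sqrt j}.
\]
The sample mean of $k(\sqrt m/r)^{|\alpha|}{\rm He}_\alpha$ thus estimates $Y_\alpha$ with root mean square error at most $n^{-1/2}(t/r^2)^{|\alpha|/2}e^{Ct+r\sqrt t}$. The sum of $|\alpha|$ over $|\alpha|\le t$ is $Mmt/(m+1)$. Lemma~\ref{l:int}(a) gives
\begin{equation}\label{e:mom}
\Red(K,n)\ge\frac{M-1}2\log n-\frac{Mmt}{2(m+1)}\log\frac L{r^2}-CM(t+r\sqrt t).
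\end{equation}

For Theorem~\ref{t:narrow}, take the largest $t$ with $M\le p(\bar K-1)$. Then $M\sim p\bar K$ and $t\sim q(\bar K/K_*)^{1/m}$. Also $t+r\sqrt t=o(L)$. So \eqref{e:mom} is the required bound.

If $r\asymp\sqrt L$, make the same choice with $\min(K,cL^m)$ in place of $\bar K$, for a small $c$. Then \eqref{e:mom} is at least $M\{(\frac12-o(1))L-C\sqrt{tL}\}$. This proves the lower bounds of Theorem~\ref{t:rest} for $\Lambda=1$.

\subsubsection{Unknown Covariances}

Let $\Lambda>1$. Put $h=\lceil k^{1/m}\rceil$, $t=8mh$ and $\tau=(\Lambda-1)/(2m)$. Take the means $\mu_l=v_l/\sqrt m$ and the covariances $I+T_l$, where $T_l=\tau(U_l+mI)$, $U_l$ is symmetric, and $(u_l,v_l,U_l)\in[0,1]^p$. For $1\le|\alpha|\le t$ define
\[
Y_\alpha=\lfloor|\alpha|/2\rfloor!\;[z^\alpha]\sum_lu_l\exp(z\cdot\mu_l+z^\top T_lz/2),
\]
where $[z^\alpha]$ extracts a Taylor coefficient. This is the expectation of $k\lfloor|\alpha|/2\rfloor!\,{\rm He}_\alpha(x)/\alpha!$. We have ${\rm He}_\alpha(x)=E(x+i\zeta)^\alpha$ with $\zeta\sim N(0,I)$, so $E\,{\rm He}_\alpha(x)^2\le(C|\alpha|)^{|\alpha|}$. Since $\alpha!\ge(|\alpha|/em)^{|\alpha|}$, the sample mean has root mean square error at most $C^t/\sqrt n$.

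We claim that the Jacobian has rank $pk$ at $u_l=1$, $v_l=0$, $T_l=a_la_l^\top$, where the $a_l$ are distinct points of $\{1,\dots,h\}^m$. This point need not lie in the parameter cube, as it serves only to show that a polynomial is nonzero. A relation among the columns means that the terms of degrees $1,\dots,t$ vanish in
\[
\sum_l(c_l+b_l\cdot z+z^\top B_lz)\,e^{(a_l\cdot z)^2/2},
\]
with $B_l$ symmetric. As $z$ varies, the functions $a\mapsto(a\cdot z)^j$ span the homogeneous polynomials of degree $j$. Comparing terms degree by degree, we obtain, for polynomials $P$ of degree at most $t$ with $P(0)=0$,
\begin{align*}
\sum_lb_l\cdot\nabla P(a_l)&=0\qquad(P\text{ odd}),\\
\sum_l\big[c_l\{a_l\cdot\nabla P(a_l)-P(a_l)\}+{\rm tr}\,B_l\nabla^2P(a_l)\big]&=0\qquad(P\text{ even}).
\end{align*}
Tensor product Hermite interpolation on $\{-h,\dots,h\}^m$ supplies such $P$, of either parity, with arbitrary derivatives up to order two at the $a_l$. So all $c_l$, $b_l$ and $B_l$ vanish, which proves the claim.

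At $v=0$, the row of $\alpha$ consists of integer polynomials multiplied by $(\tau/2)^{\lfloor|\alpha|/2\rfloor}$, and also by $m^{-1/2}$ if $|\alpha|$ is odd. Some $pk\times pk$ minor therefore satisfies Lemma~\ref{l:int}(b) with $\log|\kappa|\ge-Ckt$. Applying part (a) to its rows gives
\[
\Red(K,n)\ge pk\Big(\frac12\log n-Ck^{1/m}\Big)\qquad(1\le k\le K-1).
\]
Taking $k=\min(K-1,\lfloor cL^m\rfloor)$ with $c$ small completes the proof of Theorem~\ref{t:rest}. \qed

\section{Conclusion}

We have evaluated the NML penalty of the unlabelled GMM in fixed dimension and with a fixed eigenvalue range, as the number of clusters and the sample size per unit volume grow. The bound obtained by encoding the labels is correct to first order for $K=o(K_*)$. At the scale $K_*$ the true penalty bends and then saturates. We have found its leading constant for wide domains, and for narrow domains with known covariance.

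In the setting of Theorem~\ref{t:rest}, which includes fixed hyper-parameters with unknown covariances, the leading constant remains open for $K$ of order $L^m$ or larger. Our formulas are first-order statements, so they do not by themselves decide whether the resulting estimate of the number of clusters is consistent.

\begin{thebibliography}{99}

\bibitem{AH} J.~Alexander and A.~Hirschowitz. An asymptotic vanishing theorem for generic unions of multiple points. {\em Invent. Math.}, 140:303--325, 2000.

\bibitem{ARS} C.~Am\'endola, K.~Ranestad, and B.~Sturmfels. Algebraic identifiability of Gaussian mixtures. {\em Int. Math. Res. Not.}, 2018.

\bibitem{Ber} F.~A. Berezin. Covariant and contravariant symbols of operators. {\em Math. USSR Izv.}, 6, 1972.

\bibitem{CBL} N.~Cesa-Bianchi and G.~Lugosi. Worst-case bounds for the logarithmic loss of predictors. {\em Machine Learning}, 43, 2001.

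\bibitem{CFT} P.~Constantin, C.~Foias, and R.~Temam. Attractors representing turbulent flows. {\em Mem. Amer. Math. Soc.}, 53(314), 1985.

\bibitem{GV} S.~Ghosal and A.~W. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. {\em Ann. Statist.}, 29, 2001.

\bibitem{HY} S.~Hirai and K.~Yamanishi. Normalized maximum likelihood coding for exponential family with its applications to optimal clustering. arXiv:1205.3549, 2012.

\bibitem{HY2} S.~Hirai and K.~Yamanishi. Upper bound on normalized maximum likelihood codes for Gaussian mixture models. arXiv:1709.00925, 2017.

\bibitem{JPW} Z.~Jia, Y.~Polyanskiy, and Y.~Wu. Entropic characterization of optimal rates for learning Gaussian mixtures. {\em Proc. COLT}, 2023.

\bibitem{KG} A.~K.~H. Kim and A.~Guntuboyina. Minimax bounds for estimating multivariate Gaussian location mixtures. {\em Electron. J. Statist.}, 16, 2022.

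\bibitem{Kol} M.~N. Kolountzakis. Multiple lattice tiles and Riesz bases of exponentials. {\em Proc. Amer. Math. Soc.}, 143, 2015.

\bibitem{KM} P.~Kontkanen, P.~Myllym\"aki, W.~Buntine, J.~Rissanen, and H.~Tirri. An MDL framework for data clustering. In {\em Advances in Minimum Description Length}. MIT Press, 2005.

\bibitem{LY} P.~Li and S.-T. Yau. On the parabolic kernel of the Schr\"odinger operator. {\em Acta Math.}, 156, 1986.

\bibitem{Mil} J.~Milnor. On the Betti numbers of real varieties. {\em Proc. Amer. Math. Soc.}, 15:275--280, 1964.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.

\bibitem{R84} J.~Rissanen. Universal coding, information, prediction, and estimation. {\em IEEE Trans. Inform. Theory}, 30:629--636, 1984.

\bibitem{R96} J.~Rissanen. Fisher information and stochastic complexity. {\em IEEE Trans. Inform. Theory}, 42:40--47, 1996.

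\bibitem{SG} S.~Saha and A.~Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. {\em Ann. Statist.}, 48, 2020.

\bibitem{Sht} Yu.~M. Shtarkov. Universal sequential coding of single messages. {\em Problems of Information Transmission}, 23(3):3--17, 1987.

\bibitem{TB} J.~Takeuchi and A.~R. Barron. Asymptotically minimax regret by Bayes mixtures. arXiv:2406.17929, 2024.

\bibitem{WL} X.~Wang and Z.~Li. Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728, 2026.

\bibitem{WY} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. {\em Ann. Statist.}, 48, 2020.

\bibitem{DNML} K.~Yamanishi, T.~Wu, S.~Sugawara, and M.~Okada. The decomposed normalized maximum likelihood code-length criterion for selecting hierarchical latent variable models. {\em Data Min. Knowl. Discov.}, 33, 2019.

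\bibitem{YC} Y.~Yomdin and G.~Comte. {\em Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Math. 1834, Springer, 2004.

\end{thebibliography}
\end{document}
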